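\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{lemma}{LEMMA}[section]
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{algorithm}{ALGORITHM}[section]
\newtheorem{example}{EXAMPLE}[section]

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bp}{\underline{\bf Proof}:\ }
\newcommand{\ep}{\hfill $\Box$\par\medskip}
\newcommand{\step}[1]{\par\medskip\underline{#1}:\ }
\newcommand{\PP}{\mathbb P}
\newcommand{\PB}{\overline{\mathbb P}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cW}{{\cal W}}
\newcommand{\cN}{{\cal N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\title{On the Divergence Rates of the Regular and Accelerated Riccati Iteration Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
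The regular and accelerated Riccati iteration methods remain well defined when the continuous coupled algebraic Riccati equation has no positive semidefinite solution. We describe how the iterates then grow, for zero initial matrices and any admissible shifts. The $k$th root of the $k$th iterate converges to a matrix $\Gamma$, and the iterate agrees with $\Gamma^k$ in the semidefinite order up to a factor polynomial in $k$. If the growth is not exponential, the iterates obey an exact power law with a matrix exponent. Their norm is then asymptotic to $ck^\gamma$, where $\gamma\ge 1$ is rational and is the same for both methods. Every rational $\gamma\ge1$ occurs for some system of $2\times2$ equations. The two growth laws are derived from general theorems on semialgebraic, monotone, concave maps of the positive semidefinite cone.
\end{abstract}

\noindent{\bf Keywords}: continuous coupled algebraic Riccati equation, Riccati iteration method, rate of divergence, Lyapunov exponent, power law, Thompson metric, semialgebraic map

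\noindent{\bf AMS Subject Classification}: 15A24, 15B48, 14P10, 47H07, 65F45, 93B40

\section{Introduction}
\label{intro}

We work with real matrices throughout. For symmetric $X$ and $Y$, we write $X\preceq Y$ or $X\prec Y$ when $Y-X$ is positive semidefinite or positive definite, respectively. The norm $\|\cdot\|$ is the spectral norm, $t^X=\exp((\log t)X)$ for $t>0$, and $\langle N\rangle=\{1,\ldots,N\}$. A tuple $X=(X_1,\ldots,X_N)$ is identified with the block diagonal matrix having these blocks. For matrices or numbers depending on a large parameter, $X\lesssim Y$ means $X\preceq CY$ with a constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

Our subject is the continuous coupled algebraic Riccati equation (CCARE)
\be
\label{ccare}
A_i^TX_i+X_iA_i-X_iS_iX_i+\sum_{j\ne i}\delta_{i,j}X_j+Q_i=0,\quad i\in\langle N\rangle,
\ee
where the matrices are $n\times n$, $S_i\succeq0$, $Q_i\succeq0$, and $\delta_{i,j}\ge0$. It comes from the optimal control of Markovian jump linear systems \cite{CFT}. We call (\ref{ccare}) {\it solvable} if it has a solution $X\succeq0$. Since this is trivially so when $Q=0$, we assume $Q\ne0$.

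A pair $(A,S)$ is stabilizable if some $A-SK$ has all its eigenvalues in the open left half plane, and $(A,Q)$ is detectable if $(A^T,Q^T)$ is stabilizable. Shifts $\rho_i\ge0$ are {\it admissible} if every $(A_i-\rho_iI,S_i)$ is stabilizable and every $(A_i-\rho_iI,Q_i)$ is detectable. All sufficiently large shifts are admissible. The regular Riccati iteration method of Costa and do Val \cite{CV} is the following.

\begin{algorithm}
\label{reg}
Fix admissible shifts and $X^{(0)}\succeq0$. For $k=0,1,\ldots$ and $i\in\langle N\rangle$, let $X_i^{(k+1)}$ be the solution $Y\succeq0$ of
\be
\label{iter}
(A_i-\rho_iI)^TY+Y(A_i-\rho_iI)-YS_iY+\sum_{j\ne i}\delta_{i,j}X_j^{(k)}+2\rho_iX_i^{(k)}+Q_i=0.
\ee
\end{algorithm}

Its accelerated version is due to Ivanov \cite{Iva}.

\begin{algorithm}
\label{acc}
Proceed as in Algorithm \ref{reg}, in the order $i=1,\ldots,N$, but replace $X_j^{(k)}$ in (\ref{iter}) by $X_j^{(k+1)}$ for $j<i$.
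\end{algorithm}

Started from zero, either algorithm produces an increasing sequence, which converges to the minimal positive semidefinite solution if (\ref{ccare}) is solvable and is unbounded otherwise. See \cite{CV} for the first algorithm and Rajasingam and Xu \cite{RX} for the second. These works stress that the iterates exist whether or not a solution does, so that the algorithms serve as tests of solvability. They do not describe the unbounded sequences, although these are what a user of the test has to recognize. We therefore ask:
\begin{itemize}
\item[]\underline{Question 1}: If (\ref{ccare}) is not solvable, do the iterates have a definite exponential growth rate in every direction?
\item[]\underline{Question 2}: If they grow more slowly than any exponential, what law do they follow?
\end{itemize}

We answer both questions for $X^{(0)}=0$, with no further assumption on the coefficients. Theorem \ref{main} gives a matrix $\Gamma\succeq0$ and a constant $C$ with
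$$k^{-C}\Gamma^k\preceq X^{(k)}\preceq k^C\Gamma^k\quad\mbox{for all large }k.$$
If (\ref{ccare}) is not solvable and $\|\Gamma\|=1$, it also gives a matrix $\Theta\succeq0$ with rational eigenvalues such that $k^{-\Theta/2}X^{(k)}k^{-\Theta/2}$ converges without loss of rank. The largest eigenvalue $\gamma$ of $\Theta$ is at least $1$, and by Theorem \ref{all} it can be any rational number in $[1,\infty)$. Acceleration can enlarge $\Gamma$, but it never changes $\Theta$.

The closest earlier results known to us are as follows. For the Riccati differential equation of a stochastic system, Sun, Yuan, and Zuo \cite{SYZ} identify the subspace on which the solution stays bounded. Gaubert and Vigeral \cite{GV} characterize the escape rate of a nonexpansive map, which in our setting concerns only the extreme eigenvalues of $X^{(k)}$. Bolte, Gaubert, and Vigeral \cite{BGV} obtain a growth rate in every coordinate for definable monotone subhomogeneous maps of the positive orthant; this covers the existence of $\lim (X^{(k)})^{1/k}$ when $n=1$. Nayak \cite{Nay} proves that this limit exists for the linear iteration $X\mapsto A^TXA$. Theorem \ref{expo} below treats maps that are both nonlinear and matrix valued. In the proof of the power law, the use of Puiseux expansions of discounted fixed points is borrowed from Bewley and Kohlberg \cite{BK}.

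\section{Divergence of Riccati Iteration Methods}
\label{div}

We first collect standard facts on a single Riccati equation.

\begin{lemma}{\rm (see \cite{BIM,CV,Wil})}
\label{care}
Let $S\succeq0$ and $M\succeq Q\succeq0$, with $(A,S)$ stabilizable and $(A,Q)$ detectable. Put ${\cal C}(Z)=A^TZ+ZA-ZSZ+M$. Then ${\cal C}(Y)=0$ has exactly one solution $Y\succeq0$, and $A-SY$ is stable. Moreover,
\begin{itemize}
\item[(i)] $Z\preceq Y$ for every symmetric $Z$ with ${\cal C}(Z)\succeq0$;
\item[(ii)] $\ker Y$ is the largest $A$-invariant subspace of $\ker M$.
\end{itemize}
\end{lemma}
\bp
The first assertion is classical. For (i), note that
$$(A-SY)^T(Y-Z)+(Y-Z)(A-SY)=-{\cal C}(Z)-(Y-Z)S(Y-Z)\preceq0.$$
For (ii), $Yx=0$ gives $x^TMx=0$, hence $Mx=0$, and then $YAx=0$. Conversely, let $x(t)=e^{tA}x$ stay in $\ker M$. Then $x(t)\to0$ by detectability, while $x(t)^TYx(t)$ is nondecreasing. Hence $Yx=0$.
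\ep

To treat the two algorithms together, define
$$\cL(X)_i=A_i^TX_i+X_iA_i+\sum_{j\ne i}\delta_{i,j}X_j,\qquad \cR(X)=\cL(X)-XSX+Q,$$
and $\cW(X)_i=2\rho_iX_i+\sum_j\delta_{i,j}X_j$. The last sum runs over $j\ne i$ for Algorithm \ref{reg} and over $j>i$ for Algorithm \ref{acc}. Then $X^{(k+1)}=T(X^{(k)})$, where $T(X)$ is the unique $Y\succeq0$ with
\be
\label{T}
\cR(Y)=\cW(Y-X).
\ee
Let $(\cN_1,\ldots,\cN_N)$ be the largest family of subspaces such that
\be
\label{unobs}
Q_i\cN_i=0,\qquad A_i\cN_i\subseteq\cN_i,\qquad \cN_i\subseteq\cN_j\ \mbox{ whenever }\delta_{i,j}>0,
\ee
and let $\cN=\cN_1\oplus\cdots\oplus\cN_N$. If $Q\succ0$, then $\cN=0$. Monotonicity and concavity of maps always refer to the order $\preceq$.

\begin{lemma}
\label{prop}
For $X\succeq0$, $T(X)$ is the greatest symmetric tuple $Z$ with $\cR(Z)\succeq\cW(Z-X)$. The map $T$ is monotone, concave, and semialgebraic. The sequence $T^k(0)$ is increasing, and there is $m\ge1$ with $\ker T^k(0)=\cN$ for all $k\ge m$.
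\end{lemma}
\bp
The first claim follows from Lemma \ref{care}(i) by induction on $i$. It implies that $T$ is monotone and concave, because $\cW$ is linear and monotone and $\cR$ is concave. By (\ref{T}), the graph of $T$ is semialgebraic.

Since $T(0)\succeq0$, the sequence $T^k(0)$ increases, so the kernels of its blocks are eventually constant. By Lemma \ref{care}(ii), the eventual kernels satisfy (\ref{unobs}). The same lemma, with induction on $k$ and $i$, shows that they contain every family satisfying (\ref{unobs}).
\ep

The two growth laws use only the general properties of $T$ just listed, so we prove them abstractly. Let $\PP$ be the cone of positive definite block diagonal matrices with some fixed block sizes, and let $\PB$ be its closure. A map $F$ is {\it subhomogeneous} if $F(cX)\succeq cF(X)$ for $0<c\le1$ or, equivalently, $F(cX)\preceq cF(X)$ for $c\ge1$. Concave self-maps of $\PB$ have this property. The Thompson metric
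$$d(X,Y)=\min\{a\ge0:\ e^{-a}Y\preceq X\preceq e^aY\}$$
induces the usual topology on $\PP$, has compact closed balls, and is invariant under congruence. Every monotone subhomogeneous $F:\PP\to\PP$ is nonexpansive for $d$; see \cite{LN}. Its dual $F^\vee(X)=F(X^{-1})^{-1}$ is again monotone and subhomogeneous. We also have
\be
\label{det}
d(X,Y)\le\log\det Y-\log\det X\quad\mbox{if }0\prec X\preceq Y.
\ee

We shall twice use the usual filtration by Lyapunov exponents. Suppose that $Y(t)\in\PP$, $g(t)\to\infty$, and
$$\chi(x)=\limsup_{t\to\infty}\frac{\log x^TY(t)x}{g(t)}$$
is finite for all $x\ne0$. The sets $\{x:\chi(x)\le a\}\cup\{0\}$ are nested subspaces, each the direct sum of its block parts. Hence there is a symmetric block diagonal matrix whose eigenvectors with eigenvalue at most $a$ span this subspace, for every $a$. We call it the {\it matrix of $\chi$}. Each of its eigenvectors $x$ has eigenvalue $\chi(x)$.

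Finally, a function is called {\it definable} if its graph is given by a first-order formula built from polynomial inequalities and finitely many powers $t\mapsto t^a$, $t>0$, with fixed real exponents.

\begin{lemma}{\rm (\cite{Mil} for (i); see \cite{BCR} for (ii))}
\label{tame}
Let $f:(t_0,\infty)\to\mathbb R$.
\begin{itemize}
\item[(i)] If $f$ is definable, it is eventually monotone, and $|f(t)|<t^p$ for some $p>0$ and all large $t$.
\item[(ii)] If $f$ is semialgebraic, then for large $t$ it is the sum of a convergent series in descending integer powers of $t^{1/q}$, for some integer $q\ge1$. The series can be differentiated termwise.
\end{itemize}
\end{lemma}

The next two lemmas are versions of familiar tools, a Collatz--Wielandt alternative \cite{GV,LN} and Krasnosel'skii's comparison argument \cite{Kra}. We include their proofs.

\begin{lemma}
\label{alt}
Let $F:\PP\to\PP$ be monotone and subhomogeneous, and let $\kappa>0$. Then $F(Y)\preceq\kappa Y$ for some $Y\in\PP$, or there is a unit vector $x$ with $F^j(I)\succeq\kappa^jxx^T$ for all $j\ge0$.
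\end{lemma}
\bp
The sequence $Y^{(0)}=\kappa^{-1}I$, $Y^{(l+1)}=\kappa^{-1}(F(Y^{(l)})+I)$ is increasing. If it is bounded, its limit gives the first alternative. Otherwise, pass to a subsequence along which $Y^{(l)}/\|Y^{(l)}\|\to U$.

Suppose that $V\in\PP$ and $V\succeq aU$ with $a>0$. For $0<a'<a$ we have $V\succ a'U$. Put $c_l=a'/\|Y^{(l)}\|$. For large $l$ in the subsequence, $c_l\le1$ and $V\succeq c_lY^{(l)}$, so that
$$F(V)\succeq c_lF(Y^{(l)})\succeq c_l(\kappa Y^{(l)}-I)\to\kappa a'U.$$
Thus $F(V)\succeq\kappa aU$. Starting from $I\succeq U$, we get $F^j(I)\succeq\kappa^jU$. Take for $x$ a unit vector with $Ux=x$.
\ep

\begin{lemma}
\label{comp}
Let $F:\PB\to\PB$ be monotone and concave, with $F^m(0)\in\PP$ for some $m$. If $Y,Z\in\PB$ satisfy $F(Y)\preceq Y$ and $Z\preceq F(Z)$, then $Z\preceq Y$. If such a $Y$ exists, then $F$ has a unique fixed point, and it lies in $\PP$.
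\end{lemma}
\bp
We have $Y\succeq F^m(0)\succ0$. Let $a$ be the largest number in $(0,1]$ with $aZ\preceq Y$. If $a<1$, the concavity of $F^m$ gives
$$Y\succeq F^m(aZ)\succeq aZ+(1-a)F^m(0)\succ aZ,$$
a contradiction. This proves the comparison, and hence uniqueness. The sequence $F^k(0)$ increases and is bounded by $Y$. Its limit lies in $\PP$, where $F$ is continuous, and is therefore a fixed point.
\ep

We can now prove the exponential law. The upper Lyapunov exponents of an orbit provide a candidate for $\Gamma$, and the main work is to prove a matching lower bound.

\begin{theorem}
\label{expo}
Let $T:\PP\to\PP$ be monotone, subhomogeneous, and semialgebraic, and let $X^{(k)}=T^k(X^{(0)})$ with $X^{(0)}\in\PP$. Then $\Gamma=\lim_k(X^{(k)})^{1/k}$ exists in $\PP$, and there is $C$ such that
\be
\label{two}
k^{-C}\Gamma^k\preceq X^{(k)}\preceq k^C\Gamma^k\quad\mbox{for all large }k.
\ee
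If the graph of $T$ is defined over the real algebraic numbers, then the entries of $\Gamma$ are algebraic.
\end{theorem}
\bp
We divide the argument into five steps.

\step{Step 1, rescaling}
Since $T$ is nonexpansive, there is $b\ge1$ with $b^{-1}X^{(k)}\preceq X^{(k+1)}\preceq bX^{(k)}$ for all $k$. Thus $\chi(x)=\limsup_k k^{-1}\log x^TX^{(k)}x$ is finite. Define $\Gamma$ as the exponential of the matrix of $\chi$, and put $P^{(k)}=\Gamma^{-k/2}X^{(k)}\Gamma^{-k/2}$. Then
\be
\label{zero}
\limsup_{k\to\infty}\frac1k\log x^TP^{(k)}x=0\quad\mbox{for every eigenvector $x$ of }\Gamma.
\ee
Summing over an orthonormal eigenbasis bounds the trace, so $P^{(k)}\preceq e^{o(k)}I$. For real $s$, let
$$\Phi_s(P)=\Gamma^{-(s+1)/2}\,T(\Gamma^{s/2}P\Gamma^{s/2})\,\Gamma^{-(s+1)/2}.$$
Then $P^{(k+1)}=\Phi_k(P^{(k)})$, and $\Phi_s(P)$ is a definable function of $(e^s,P)$. In Steps 2 and 3 we prove:
\be
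\label{star}
\begin{array}{c}
\mbox{for every $\eta>0$ there is $P\in\PP$ such that}\\
\Phi_s(P)\succeq(1-\eta)P\ \mbox{ for all large $s$.}
\end{array}
\ee

\step{Step 2, a limit map}
Fix $\eps>0$. We do not yet know that $\Phi_s(P)$ stays in a compact subset of $\PP$, so we truncate it:
$$\Psi_s(P)=\Big(\Phi_s(P)^{-1}+\frac{\eps}{b}\,\Gamma^{1/2}P^{-1}\Gamma^{1/2}\Big)^{-1}+\eps P.$$
This map is monotone and subhomogeneous. From its definition and from $P^{(k+1)}\preceq b\,\Gamma^{-1/2}P^{(k)}\Gamma^{-1/2}$, we obtain
\be
\label{trunc}
\Psi_s(P)\preceq\Phi_s(P)+\eps P,\qquad P^{(k+1)}\preceq(1+\eps)\Psi_k(P^{(k)}).
\ee
Moreover, $\eps P\preceq\Psi_s(P)\preceq(b/\eps)\Gamma^{-1/2}P\Gamma^{-1/2}+\eps P$. By Lemma \ref{tame}(i), $\Psi(P)=\lim_{s\to\infty}\Psi_s(P)$ exists in $\PP$. The map $\Psi$ is monotone, subhomogeneous, and definable. Since $\Psi_s(\Gamma P\Gamma)=\Gamma\Psi_{s+2}(P)\Gamma$, it has the symmetry
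\be
\label{sym}
\Psi(\Gamma P\Gamma)=\Gamma\Psi(P)\Gamma.
\ee

The maps $\Psi_s$ are nonexpansive, so they converge uniformly on compact sets. For $R\ge1$, consider the infimum of those $\tau\ge1$ for which $\Psi_s(P)\preceq e^\eps\Psi(P)$ whenever $e^s\ge\tau$ and $R^{-1}I\preceq P\preceq RI$. This is a finite definable function of $R$, hence eventually less than some $R^p$. With $c=1/p$, it follows that for all large $s$,
\be
\label{ball}
\Psi_s(P)\preceq e^\eps\Psi(P)\quad\mbox{whenever }d(P,I)\le cs.
\ee

\step{Step 3, proof of (\ref{star})}
Consider the subspace
$${\cal V}=\{x:\ x^T\Psi^j(I)x=O(e^{-3\eps j})\mbox{ as }j\to\infty\}.$$
By (\ref{sym}) and nonexpansiveness, $\Gamma\Psi^j(I)\Gamma=\Psi^j(\Gamma^2)\asymp\Psi^j(I)$. Hence ${\cal V}$ is invariant under $\Gamma$. Suppose that ${\cal V}\ne0$, and choose an eigenvector $x\in{\cal V}$ of $\Gamma$.

Fix $\beta\in(0,1/2]$ with $\beta\,d(\Psi(I),I)\le c/2$. For large $K$, put $j=\lfloor\beta K\rfloor$, $k=K-j$, and $w=\max\{1,\|P^{(k)}\|\}=e^{o(K)}$. For $0\le l\le j$ we have
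$$d(\Psi^l(I),I)\le l\,d(\Psi(I),I)\le cK/2\le c(k+l),$$
so (\ref{ball}) applies to $P=\Psi^l(I)$ and $s=k+l$. Together with (\ref{trunc}) and subhomogeneity, induction on $l$ gives
$$P^{(k+l)}\preceq w\,e^{2\eps l}\,\Psi^l(I),\quad 0\le l\le j.$$
At $l=j$ this yields $x^TP^{(K)}x\le e^{-\eps\beta K+o(K)}$ for all large $K$, contrary to (\ref{zero}). Therefore ${\cal V}=0$.

Now apply Lemma \ref{alt} to $F=\Psi^\vee$ and $\kappa=e^{3\eps}$. The second alternative reads $\Psi^j(I)^{-1}\succeq\kappa^jxx^T$, that is, $x^T\Psi^j(I)x\le\kappa^{-j}$, which we have just excluded. Hence $\Psi(P)\succeq e^{-3\eps}P$ for some $P\in\PP$. For large $s$ we get $\Psi_s(P)\succeq(1-4\eps)P$ and, by (\ref{trunc}), $\Phi_s(P)\succeq(1-5\eps)P$. This proves (\ref{star}).

\step{Step 4, the polynomial bounds}
For $t\ge2$, consider the infimum of those $R\ge1$ for which some $P$ satisfies
$$R^{-1}I\preceq P\preceq RI,\qquad \Phi_s(P)\succeq(1-1/t)P\ \mbox{ whenever }e^s\ge R.$$
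It is finite by (\ref{star}) and definable in $t$. Hence $R=t^p$ has this property for some $p$ and all large $t$. Given a large integer $K$, take such a $P$ for $t=K$, and let $k_0=\lceil p\log K\rceil\le K$. Since $d(P^{(k_0)},I)=d(X^{(k_0)},\Gamma^{k_0})=O(k_0)$, we have $P^{(k_0)}\succeq K^{-C'}P$ for a constant $C'\ge0$. Monotonicity and subhomogeneity then give
$$P^{(K)}\succeq K^{-C'}(1-1/K)^KP\succeq K^{-C}I$$
for a constant $C$.

We now know that $k^{-C}\Gamma^k\preceq X^{(k)}\preceq e^{o(k)}\Gamma^k$. The $k$th root is operator monotone, so $(X^{(k)})^{1/k}\to\Gamma$. Apply what has been proved to $T^\vee$ and its orbit $(X^{(k)})^{-1}$, whose $k$th roots tend to $\Gamma^{-1}$. The resulting lower bound is the upper bound in (\ref{two}).

\step{Step 5, algebraicity}
Let ${\cal G}$ be the set of $G\in\PP$ for which (\ref{star}) holds with $G$ in place of $\Gamma$. The lower bound in Step 4 used no property of $\Gamma$ other than (\ref{star}). Thus each $G\in{\cal G}$ satisfies $X^{(k)}\succeq k^{-C}G^k$ for some $C$ and all large $k$, whence $G\preceq\Gamma$. So $\Gamma$ is the greatest element of ${\cal G}$.

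Write $G=U\diag(\mu)^2U^T$ with $U$ orthogonal and $\mu$ a positive vector. Then $G^{s/2}=U\diag(z)U^T$, where $z=\mu^s$ entrywise. By the Tarski--Seidenberg theorem \cite{BCR}, the inequality in (\ref{star}) is a Boolean combination of sign conditions on polynomials $\sum_\alpha c_\alpha z^\alpha$. Each $c_\alpha$ is a polynomial in $(\mu,U,P,\eta)$ with algebraic coefficients. To find the sign of $\sum_\alpha c_\alpha(\mu^\alpha)^s$ for large $s$, one groups the terms with equal $\mu^\alpha$ and takes the leading nonzero group. This sign is therefore determined by finitely many polynomial sign conditions on $(\mu,U,P,\eta)$. Consequently ${\cal G}$, and with it the single point $\Gamma$, is semialgebraic over the real algebraic numbers.
\ep

For concave maps with subexponential growth, the polynomial uncertainty in (\ref{two}) can be removed.

\begin{theorem}
\label{power}
Let $T:\PB\to\PB$ be monotone, concave, and semialgebraic, and let $X^{(k)}=T^k(0)$. Suppose that $X^{(m)}\in\PP$ for some $m$ and that $\|X^{(k)}\|^{1/k}\to1$. Then there is $\Theta\in\PB$ with rational eigenvalues such that $k^{-\Theta/2}X^{(k)}k^{-\Theta/2}$ converges to a point of $\PP$.
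\end{theorem}
\bp
By subhomogeneity, $T$ maps $\PP$ into itself. We first find the order of growth and then prove convergence.

\step{Step 1, the exponent}
Let $t>1$. Since $T^j(I)\asymp X^{(m+j)}$, the second alternative of Lemma \ref{alt} is impossible for $F=T$ and $\kappa=t/(t-1)$. The map $F=(1-1/t)T$ satisfies $F^m(0)\succeq(1-1/t)^mX^{(m)}$. Hence, by Lemma \ref{comp}, there is a unique $Y(t)\in\PP$ with
\be
\label{disc}
Y(t)=(1-1/t)\,T(Y(t)).
\ee
The function $Y(t)$ is semialgebraic, and it is increasing by the comparison in Lemma \ref{comp}.

By Lemma \ref{tame}(ii), for each $x\ne0$ there is a rational $\chi(x)\ge0$ such that $t^{-\chi(x)}x^TY(t)x$ has a positive limit. Let $\Theta$ be the matrix of $\chi$. Then $t^{-\Theta/2}Y(t)t^{-\Theta/2}$ is bounded and semialgebraic. It converges to some $G\succeq0$, and $x^TGx>0$ for every eigenvector $x$ of $\Theta$. From $Y(2t)\succeq Y(t)$ we get $2^{\Theta/2}G\,2^{\Theta/2}\succeq G$, so $\ker G$ is invariant under $2^{-\Theta/2}$. A nonzero $\ker G$ would thus contain an eigenvector of $\Theta$. Therefore $G\succ0$ and
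\be
\label{Yt}
Y(t)\asymp t^\Theta.
\ee

\step{Step 2, the order of growth}
For $k\ge2$, (\ref{disc}) and subhomogeneity give
$$X^{(k)}\preceq T^k(Y(k))\preceq(1-1/k)^{-k}Y(k)\preceq4Y(k).$$
By Lemma \ref{tame}(ii), the derivative of $\log\det Y(t)$ is $O(1/t)$. In view of (\ref{det}), there is $c>0$ such that
$$Y(t+c)\preceq(1+1/t)Y(t)\preceq T(Y(t))\quad\mbox{for all large }t.$$
Choose a large $k_0\ge m$ and $a\in(0,1]$ with $X^{(k_0)}\succeq aY(ck_0)$. By induction, $X^{(k)}\succeq aY(ck)$ for all $k\ge k_0$. With (\ref{Yt}), this proves $X^{(k)}\asymp k^\Theta$.

The distances $d(X^{(j+1)},X^{(j)})$ are nonincreasing in $j$. By (\ref{det}), their sum over $k/2\le j\le k$ is bounded. Hence
\be
\label{slow}
d(X^{(k+1)},X^{(k)})=O(1/k).
\ee
Any $V\in\PP$ satisfies $V\preceq CX^{(m)}$ for some $C\ge1$. The concavity of $T^k$ then gives
$$X^{(k)}\preceq T^k(V)\preceq X^{(k)}+C(X^{(k+m)}-X^{(k)}).$$
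By (\ref{slow}), it follows that for fixed $V\in\PP$ and fixed $l$,
\be
\label{forget}
d(T^{k-l}(V),X^{(k)})\to0\quad\mbox{as }k\to\infty.
\ee

\step{Step 3, a limit resolvent}
Put $D_t=t^{\Theta/2}$ and
$$P^{(k)}=D_k^{-1}X^{(k)}D_k^{-1},\qquad \Phi_t(P)=D_{t+1}^{-1}\,T(D_tPD_t)\,D_{t+1}^{-1}.$$
The map $(t,P)\mapsto\Phi_t(P)$ is semialgebraic, and $P^{(k+1)}=\Phi_k(P^{(k)})$. For $k\ge m$, the matrices $P^{(k)}$ lie in a compact subset of $\PP$. Also $P^{(k+1)}-P^{(k)}=O(1/k)$, by (\ref{slow}) and $D_{k+1}^{-1}D_k=I+O(1/k)$. We can therefore fix $\lambda>0$ so large that the matrices
$$B^{(k)}=P^{(k)}-\frac k\lambda\,(P^{(k+1)}-P^{(k)}),\quad k\ge m,$$
lie in a compact subset of $\PP$ as well.

For $B\in\PP$, let $J_t(B)$ denote the fixed point of
$$P\mapsto\frac{t\,\Phi_t(P)+\lambda B}{t+\lambda}$$
when there is one. It is unique by Lemma \ref{comp}, and $J_k(B^{(k)})=P^{(k)}$. If $J_k(B)$ exists and $B'\preceq CB$ with $C\ge1$, the map for $B'$ sends $CJ_k(B)$ to a matrix $\preceq CJ_k(B)$. By Lemma \ref{comp}, $J_k(B')$ then exists and is $\preceq CJ_k(B)$. Thus, for integers $k\ge m$, $J_k$ is defined on all of $\PP$ and is nonexpansive. It is also concave, by the concavity of $\Phi_k$ and the comparison in Lemma \ref{comp}.

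Fix $B$. The function $t\mapsto J_t(B)$ is semialgebraic. Its domain contains all large integers, and hence a half line. Its values at the integers lie in a compact subset of $\PP$, because $d(J_k(B),P^{(k)})\le d(B,B^{(k)})$. By Lemma \ref{tame}(ii), there are $J(B)\in\PP$ and $\sigma>0$ with
\be
\label{J}
J_k(B)=J(B)+O(k^{-\sigma}),\qquad J_{k+1}(B)-J_k(B)=O(k^{-1-\sigma}).
\ee
The map $J$ is concave and nonexpansive, and $J_k\to J$ uniformly on compact sets. In particular, $J(B^{(k)})-P^{(k)}\to0$.

\step{Step 4, convergence}
Form the averages of $P^{(k)}$ over $m\le k\le K$ with weights proportional to $1/k$. Along a subsequence of $K$ they converge to some $\bar P\in\PP$. The same averages of $B^{(k)}$ have the same limit, since $\sum_k(P^{(k)}-B^{(k)})/k$ telescopes and stays bounded. Jensen's inequality for $J$ now gives
$$P^*:=J(\bar P)\succeq\bar P.$$
Let $Z^{(k)}=J_k(\bar P)$, so that $Z^{(k)}\to P^*$. By the definition of $J_k$ and (\ref{J}),
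\be
\label{almost}
\Phi_k(Z^{(k)})=Z^{(k+1)}+\frac\lambda k\,(P^*-\bar P)+O(k^{-1-\sigma}).
\ee
Hence $\Phi_k(Z^{(k)})\succeq e^{-\eps_k}Z^{(k+1)}$ for some summable sequence $\eps_k\ge0$. For $k\ge l\ge m$, subhomogeneity yields
$$T^{k-l}(D_lZ^{(l)}D_l)\succeq\exp\Big(-\sum_{j\ge l}\eps_j\Big)\,D_kZ^{(k)}D_k.$$
Let $k\to\infty$, using (\ref{forget}), and then let $l\to\infty$. We find that every limit point of $P^{(k)}$ is $\succeq P^*$. The limit of averages $\bar P$ is then $\succeq P^*$ too, so $\bar P=P^*$.

The middle term in (\ref{almost}) therefore vanishes, and we also have $\Phi_k(Z^{(k)})\preceq e^{\eps'_k}Z^{(k+1)}$ with summable $\eps'_k\ge0$. The same argument, with the inequalities reversed, shows that every limit point of $P^{(k)}$ is $\preceq P^*$. Thus $P^{(k)}\to P^*$.
\ep

We return to the CCARE. For $s\ge1$, consider the following conditions on a tuple $H$:
\be
\label{cert}
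0\ne H\succeq0,\qquad H\cN=0,\qquad SH=0,\qquad \cL(H)\succeq(1-1/s)\,\cW(H).
\ee
For $s=1$ this is a Hautus-type obstruction, of the kind used for stochastic stabilizability in \cite{SYZ,ZC}. Letting $s$ vary identifies the largest growth factor.

\begin{theorem}
\label{main}
Let $Q\ne0$, and let $X^{(k)}$ be computed by Algorithm \ref{reg} or Algorithm \ref{acc} with admissible shifts and $X^{(0)}=0$.
\begin{itemize}
\item[(i)] The limit $\Gamma=\lim_k(X^{(k)})^{1/k}$ exists, has kernel $\cN$, and satisfies (\ref{two}). Its nonzero eigenvalues are at least $1$. Its entries are algebraic if the coefficients and shifts are rational.
\item[(ii)] The CCARE is not solvable if and only if (\ref{cert}) is feasible for some $s\ge1$. In that case, $r=\|\Gamma\|$ is the largest such $s$.
\item[(iii)] Suppose that the CCARE is not solvable and $r=1$. Then there is a tuple $\Theta\succeq0$, vanishing on $\cN$ and having rational eigenvalues, such that $k^{-\Theta/2}X^{(k)}k^{-\Theta/2}$ converges to a matrix with kernel $\cN$. Moreover, $\gamma=\|\Theta\|\ge1$, and $k^{-\gamma}X^{(k)}$ converges to a solution of (\ref{cert}) with $s=1$.
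\end{itemize}
\end{theorem}
\bp
Choose orthonormal bases of the spaces $\cN_i^\perp$. This identifies the tuples $X\succeq0$ with $X\cN=0$ with a cone $\PB$. By Lemma \ref{prop}, $X^{(m)}$ and $X^{(m+1)}$ lie in $\PP$. Being monotone and subhomogeneous, $T$ therefore maps each of $\PB$ and $\PP$ into itself. Part (i) follows from Theorem \ref{expo}, applied to the increasing orbit of $X^{(m)}$. For rational data, the bases can be taken with algebraic entries.

For (ii), recall why solvability is equivalent to boundedness. A solution $X\succeq0$ is a fixed point of $T$ and bounds the iterates. Conversely, bounded iterates converge, and their limit solves (\ref{ccare}) by (\ref{T}).

Suppose that $H$ satisfies (\ref{cert}). Since $SH=0$, for $X\succeq0$ we have
$$\cR(T(X)+sH)=\cR(T(X))+s\cL(H)\succeq\cW\big(T(X)+sH-(X+H)\big).$$
Lemma \ref{prop} gives $T(X+H)\succeq T(X)+sH$, and the same holds for every positive multiple of $H$. Scale $H$ so that $H\preceq X^{(m)}$. Then
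\be
\label{lower}
X^{(k+m)}\succeq T^k(H)\succeq X^{(k)}+s^kH.
\ee
Thus $\|X^{(k)}\|\gtrsim k$, the CCARE is not solvable, and $r\ge s$.

For the converse, we use the following observation. If tuples $Z\in\PB$ satisfy
\be
\label{large}
\cR(Z)\succeq(1-1/s)\,\cW(Z),\qquad\|Z\|\to\infty,
\ee
then every limit point $H$ of $Z/\|Z\|$ satisfies (\ref{cert}). Indeed, division by $\|Z\|^2$ gives $HSH\preceq0$, so $SH=0$. Dropping the term $-ZSZ$ and dividing by $\|Z\|$ gives the inequality for $\cL(H)$.

Let the CCARE be not solvable. By (\ref{T}), the iterates themselves satisfy (\ref{large}) with $s=1$, which settles the case $r=1$. If $r>1$, take $1<s<r$ and let $Z$ be the average of $X^{(1)},\ldots,X^{(K)}$ with weights proportional to $s^{-k}$. Then $\|Z\|\to\infty$ as $K\to\infty$. Since
$$\sum_{k=1}^Ks^{-k}(X^{(k)}-X^{(k-1)})\succeq(1-1/s)\sum_{k=1}^Ks^{-k}X^{(k)},$$
the concavity of $\cR$ and (\ref{T}) give (\ref{large}). Hence (\ref{cert}) has a solution of norm $1$ for every $s\in(1,r)$, and by compactness for $s=r$.

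For (iii), apply Theorem \ref{power} on $\PB$, and call the limit $P^*$. Then $k^{-\gamma}X^{(k)}\to\Pi P^*\Pi\ne0$, where $\Pi$ is the eigenprojection of $\Theta$ for $\gamma$. This limit satisfies (\ref{cert}) with $s=1$ by the observation above, and (\ref{lower}) forces $\gamma\ge1$. Finally, extend $\Theta$ and $P^*$ by zero on $\cN$.
\ep

There are thus three regimes: convergence, polynomial divergence ($r=1$), and exponential divergence ($r>1$). In the second, every quadratic form $x^TX_i^{(k)}x$ with $x\notin\cN_i$ is asymptotic to a positive constant times a rational power of $k$. In particular, the leading term contains no logarithm and does not oscillate.

The next result compares the two algorithms. The first inequality in (\ref{sand}) below is proved in \cite{RX} under hypotheses that imply solvability.

\begin{theorem}
\label{compare}
In the setting of Theorem \ref{main}, let $\Gamma$ and $\hat\Gamma$ belong to Algorithms \ref{reg} and \ref{acc}, respectively, with the same shifts. Then
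$$\Gamma\preceq\hat\Gamma\preceq\Gamma^N.$$
The regime and, under polynomial divergence, the exponent $\Theta$ are the same for both algorithms. They are also unchanged if the nonzero shifts are replaced by other admissible nonzero shifts.
\end{theorem}
\bp
Hats refer to Algorithm \ref{acc}. We have
$$\cR(X^{(k+1)})=\cW(X^{(k+1)}-X^{(k)})\succeq\hat{\cW}(X^{(k+1)}-X^{(k)}),$$
so $X^{(k+1)}\preceq\hat T(X^{(k)})$ by Lemma \ref{prop}. Next, $\hat T(X^{(k)})_i\preceq X_i^{(k+i)}$ by induction on $i$. Indeed, by the inductive hypothesis, the constant term in the equation for the left side is at most the constant term in the equation for the right side, and Lemma \ref{care}(i) applies. Hence $X^{(k+1)}\preceq\hat T(X^{(k)})\preceq X^{(k+N)}$. As $\hat T$ is monotone, induction on $k$ gives
\be
\label{sand}
X^{(k)}\preceq\hat X^{(k)}\preceq X^{(Nk)}.
\ee
Taking $k$th roots proves the bounds on $\hat\Gamma$, and the regimes agree. Under polynomial divergence, (\ref{sand}) gives $k^{\hat\Theta}\asymp k^\Theta$. Since the logarithm is operator monotone, $\hat\Theta=\Theta$.

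Now fix one algorithm, and let primes refer to the new shifts. There is $C\ge1$ with $C^{-1}\cW(Z)\preceq\cW'(Z)\preceq C\cW(Z)$ for all $Z\succeq0$. The regimes then agree by Theorem \ref{main}(ii). Under polynomial divergence, take $Y(t)$ from (\ref{disc}), and put $Z=T(Y(t))$ and $V=(1-1/(Ct))Z$. Then
$$\cR(Z)=\frac1t\,\cW(Z)\succeq\frac1{Ct}\,\cW'(Z)=\cW'(Z-V),$$
so $Z\preceq T'(V)$. By Lemma \ref{comp}, $Y(t)\preceq V\preceq Y'(Ct)$. By symmetry and (\ref{Yt}), $\Theta'=\Theta$.
\ep

\section{Examples}
\label{ex}

The examples in this section are analyzed exactly. The first displays all three regimes.

\begin{example}
\label{ex1}
Let $n=1$, $N=2$, $A_1=a$, $A_2=0$, $S_1=0$, $S_2=1$, and $Q_1=Q_2=\delta_{1,2}=\delta_{2,1}=1$. Take $\rho_1=\rho>\max\{a,0\}$ and $\rho_2=0$.
\end{example}

The CCARE reads $2aX_1+X_2+1=0$, $X_2^2=X_1+1$, and is solvable exactly when $a<0$. Algorithm \ref{reg} becomes
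$$X_1^{(k+1)}=\frac{2\rho X_1^{(k)}+X_2^{(k)}+1}{2(\rho-a)},\qquad X_2^{(k+1)}=\sqrt{X_1^{(k)}+1},$$
while Algorithm \ref{acc} has $X_1^{(k+1)}$ under the root. If $a=0$, the increments of $(X_1^{(k)})^{1/2}$ tend to $1/(4\rho)$. Hence $X_1^{(k)}\sim k^2/(16\rho^2)$, $X_2^{(k)}\sim k/(4\rho)$, and $\Theta=(2,1)$. If $a>0$, both algorithms have $\Gamma=(r,\sqrt r)$ with $r=\rho/(\rho-a)$.

The lower bound in Theorem \ref{compare} is therefore attained. For the upper bound, take $n=1$, $A_i=-1/2$, $S_i=\rho_i=0$, $Q_i=1$, and the cyclic coupling $\delta_{1,N}=\delta_{2,1}=\cdots=\delta_{N,N-1}=2$. Then $\Gamma=2I$ and $\hat\Gamma=2^NI$.

When $S=0$, the iteration is affine and $\gamma$ is an integer. The quadratic term removes this restriction.

\begin{theorem}
\label{all}
For every rational $\gamma\ge1$, there are a CCARE with $n=2$ and all $Q_i=I$, and admissible shifts, for which both algorithms started from zero satisfy $\|X^{(k)}\|\asymp k^\gamma$. The number $N$ of equations depends on $\gamma$.
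\end{theorem}
\bp
By (\ref{sand}), it suffices to treat Algorithm \ref{reg}. For $\gamma=1$, take $N=2$, $A_i=-I/2$, $S_i=0$, $\rho_i=0$, and $\delta_{1,2}=\delta_{2,1}=1$. Then $X^{(k)}=kI$.

For $\gamma>1$, write $\gamma=q/p$ with positive integers $p$ and $q$, not necessarily coprime, such that $q-p\ge3$. Let
$$E=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad F=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad G=\begin{bmatrix}-1&1\\-1&-1\end{bmatrix}.$$
We label the equations as in the table, where $3\le j\le q-1$. We set $\delta_{i,l}=1$ if $l$ is listed as an input of $i$, and $\delta_{i,l}=0$ otherwise.
\begin{center}
\begin{tabular}{|c|c|c|c|l|}\hline
label $i$ & $A_i$ & $S_i$ & $\rho_i$ & inputs\\ \hline
$0$ & $0$ & $0$ & $1/2$ & $(q-p)'$\\
$q$ & $-I/2$ & $E$ & $0$ & $0$\\
$j$ & $F$ & $E$ & $0$ & $j+1$, and also $(j-1)'$ if $j\ge4$\\
$j'$ & $G$ & $0$ & $0$ & $j$\\ \hline
\end{tabular}
\end{center}
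These shifts are admissible. For $k\ge1$ we have $X^{(k)}\gtrsim I$ and, by nonexpansiveness, $X^{(k+1)}\asymp X^{(k)}$. We may thus omit $k$ in relations that hold up to constants. By Lemma \ref{care}(i), replacing the constant term of a Riccati equation by a comparable one gives a comparable solution.

Put $u_j=\tr X_j$ for $3\le j\le q$, $u_2=1$, and $h=\tr X_0$. The solution of equation $j'$ with constant term $M$ is $\int_0^\infty e^{tG^T}Me^{tG}dt$. It is linear in $M$ and positive definite for every nonzero $M\succeq0$, so it is comparable to $(\tr M)I$. Hence $X_{j'}\asymp u_jI$. Equation $0$ reads
\be
\label{sum}
X_0^{(k+1)}=X_0^{(k)}+X_{(q-p)'}^{(k)}+I,
\ee
so $X_0\asymp hI$. Equation $q$ then gives $X_q\asymp\diag(h,\sqrt h)$.

With constant term $\diag(a,b)$, equation $j$ has the solution
$$\begin{bmatrix}z\sqrt a&\sqrt a\\ \sqrt a&z\end{bmatrix}\asymp\diag(z\sqrt a,\,z),\qquad z=\sqrt{b+2\sqrt a}.$$
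The comparison is uniform because the product of the diagonal entries is at least $2a$. We claim that $X_j\asymp\diag(u_j,z_j)$ for some $z_j$ with $z_j^2\lesssim u_j$. This holds for $j=q$. If it holds for $j+1$, we may take $a=u_{j+1}+u_{j-1}$ and $b=z_{j+1}+u_{j-1}$. Then $z^2\asymp u_{j-1}+\sqrt{u_{j+1}}\lesssim a$. This proves the claim for $j$, and it shows that
\be
\label{rec}
u_j^2\asymp(u_{j+1}+u_{j-1})\big(u_{j-1}+\sqrt{u_{j+1}}\,\big),\quad3\le j\le q-1.
\ee

Let $w=u_3^{1/3}\gtrsim1$. We show that $u_j\asymp w^j$ for $3\le j\le q$. At $j=3$, (\ref{rec}) gives $u_4\asymp w^4$. Suppose that $4\le j<q$, $u_{j-1}\asymp w^{j-1}$, and $u_j\asymp w^j$. By (\ref{rec}), $u_{j+1}\lesssim w^{j+1}$, so $\sqrt{u_{j+1}}\lesssim w^{j-1}$. A second use of (\ref{rec}) gives $u_{j+1}+w^{j-1}\asymp w^{j+1}$. This implies $u_{j+1}\asymp w^{j+1}$ when $w$ exceeds a suitable constant. For smaller $w$, the same conclusion follows from $u_{j+1}\gtrsim1$.

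Thus $\|X\|\asymp h\asymp w^q$. Taking traces in (\ref{sum}), we get
$$h^{(k+1)}-h^{(k)}\asymp(h^{(k)})^{1-p/q}.$$
Since $h^{(k+1)}\asymp h^{(k)}$, the increments of $(h^{(k)})^{p/q}$ lie between two positive constants. Therefore $h^{(k)}\asymp k^{q/p}$.
\ep

\section{Concluding Remarks}
\label{concl}

The solvability test of \cite{CV,RX} distinguishes bounded iterates from unbounded ones. For zero initial matrices, we have shown that unbounded iterates grow at least linearly in norm and have an exponential rate in every direction. When all these rates are trivial, the iterates follow an exact power law, and the possible exponents of the norm are precisely the rational numbers $\gamma\ge1$.

Theorems \ref{expo} and \ref{power} are not tied to (\ref{ccare}). After restriction to the eventual range of the iterates, they apply to the orbit of zero under any monotone, concave, semialgebraic self-map of the positive semidefinite cone. The Riccati recursions of discrete-time jump systems and of discrete-time systems with multiplicative noise, with semidefinite state weights and definite control weights, are of this type. The flow of a Riccati differential equation is in general not semialgebraic, so our proofs do not cover it.

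Two questions are left open. Under exponential divergence, we have bounded the factor separating $X^{(k)}$ from $\Gamma^k$ by a power of $k$, but we have not determined it. Also, the constants obtained from Lemma \ref{tame} are not explicit. Bounds on them in terms of the coefficients would show how many iterations are needed before the regime can be recognized.

\begin{thebibliography}{99}

\bibitem{BK}
T. Bewley, E. Kohlberg, The asymptotic theory of stochastic games, Mathematics of Operations Research 1 (1976) 197--208.

\bibitem{BIM}
D. Bini, B. Iannazzo, B. Meini, Numerical Solution of Algebraic Riccati Equations, SIAM, Philadelphia, 2012.

\bibitem{BCR}
J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

\bibitem{BGV}
J. Bolte, S. Gaubert, G. Vigeral, Definable zero-sum stochastic games, Mathematics of Operations Research 40 (2015) 171--191.

\bibitem{CV}
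E. Costa, J. do Val, An algorithm for solving a perturbed algebraic Riccati equation, European Journal of Control 10 (2004) 576--580.

\bibitem{CFT}
O. Costa, M. Fragoso, M. Todorov, Continuous-Time Markov Jump Linear Systems, Springer, Berlin, 2013.

\bibitem{GV}
S. Gaubert, G. Vigeral, A maximin characterisation of the escape rate of non-expansive mappings in metrically convex spaces, Mathematical Proceedings of the Cambridge Philosophical Society 152 (2012) 341--363.

\bibitem{Iva}
I. Ivanov, On some iterations for optimal control of jump linear equations, Nonlinear Analysis 69 (2008) 4012--4024.

\bibitem{Kra}
M. Krasnosel'skii, Positive Solutions of Operator Equations, Noordhoff, Groningen, 1964.

\bibitem{LN}
B. Lemmens, R. Nussbaum, Nonlinear Perron--Frobenius Theory, Cambridge University Press, Cambridge, 2012.

\bibitem{Mil}
C. Miller, Expansions of the real field with power functions, Annals of Pure and Applied Logic 68 (1994) 79--94.

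\bibitem{Nay}
S. Nayak, A stronger form of Yamamoto's theorem on singular values, Linear Algebra and Its Applications 679 (2023) 231--245.

\bibitem{RX}
P. Rajasingam, J. Xu, On the convergence of the accelerated Riccati iteration method, arXiv:1705.07748, 2017.

\bibitem{SYZ}
J. Sun, L. Yuan, X. Zuo, Maximal stabilizable subspace of stochastic linear systems, arXiv:2612.42254, 2026.

\bibitem{Wil}
J. Willems, Least squares stationary optimal control and the algebraic Riccati equation, IEEE Transactions on Automatic Control 16 (1971) 621--634.

\bibitem{ZC}
W. Zhang, B.-S. Chen, On stabilizability and exact observability of stochastic systems with their applications, Automatica 40 (2004) 87--94.

\end{thebibliography}
\end{document}
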